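# Strong Nested Monotony over a Product of Two Spaces: A Short Proof of the Cohen–Chaplais Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Chaplais (Ref. 1) proved the convergence in norm of a decomposition algorithm for variational inequalities over a product of two reflexive Banach spaces. The operator is Lipschitz and strongly nested monotone, the auxiliary functions have Lipschitz and strongly monotone derivatives, and the two steplengths are suitably bounded. Their proof adjusts seven free constants to meet four coupled conditions. In this paper, we give a proof with no constant to adjust. Each of the two subproblems yields one inequality between sums of squares, and convergence follows from the sign of one discriminant. The assumptions are unchanged, and the set of admissible steplengths is strictly larger. Under the same conditions, the argument also gives a linear rate and covers the sequential version of the algorithm.

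**Key Words.** Variational inequalities, nested monotony, auxiliary problem principle, decomposition algorithms, small-gain argument.

## 1. Introduction

The auxiliary problem principle was developed by Cohen for optimization problems (Ref. 2) and then for variational inequalities with a strongly monotone operator (Ref. 3). Over a product of two spaces, Cohen and Chaplais (Ref. 1) showed that, under Lipschitz assumptions and for suitable steplengths, a weaker property suffices for convergence. The second component of the operator must be strongly monotone in the second variable, and the first component must become strongly monotone once the second variable has been eliminated. They called this property strong nested monotony. Their proof (Ref. 1, Theorem 5.1) makes a weighted Lyapunov function decrease at every iteration. This requires choosing one weight and six further constants, which are found through a heuristic minimization.

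Related results have since been obtained in other settings. Shen and Chen (Ref. 4), Huang and associates (Ref. 5), and Zeng and Doan (Ref. 6) study stochastic iterations for nested systems of equations in Euclidean spaces. Carnevale and associates (Ref. 7) treat finite-dimensional iterations in which the slow increment is proportional to a small parameter. That proportionality is lost when the subproblems contain constraints or nonsmooth terms (see Example 5.1). We know of no earlier proof of the full theorem other than the original one.

The work closest to ours in method is that of Dizon and Valkonen (Ref. 8) on bilevel optimization. From a contraction-type inequality for the inner iteration, they bound the accumulated squared errors by the accumulated squared outer steps, and they observe that the resulting constant acts as an additional Lipschitz factor. Their outer problem involves a derivative and a skew-adjoint operator, and their proximal terms are quadratic. Tracking bounds of a similar kind are known for time-varying variational inequalities (Ref. 9). Closing a loop by comparing the norms of truncated sequences is the classical small-gain argument; see Zames (Ref. 10).

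Our contribution is to show that these ideas reduce the theorem of Ref. 1, with its constraints, nonsmooth terms, and nonquadratic auxiliary functions, to three one-step estimates and a discriminant. Apart from elementary convex analysis, the only result used without proof is the classical existence theorem for strongly monotone variational inequalities. The proof is complete at the end of Section 3. Section 4 compares the steplength bounds and gives two corollaries.

## 2. Basic Results on a Single Variational Inequality

**2.1. Existence.** Let $Q$ be a closed convex subset of a real reflexive Banach space $E$. Let $\varphi:E\to\mathbf R\cup\{+\infty\}$ be convex, l.s.c., and finite at some point of $Q$. An operator $F:Q\to E^*$ is strongly monotone with modulus $m>0$ if

$$\langle F(z)-F(z'),z-z'\rangle\ge m\|z-z'\|^2,\qquad\forall z,z'\in Q.$$

We use the following case of the classical existence theorem [see Ekeland and Temam (Ref. 11, Chapter II) and Lions (Ref. 12, Chapter 2)].

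**Theorem 2.1.** If $F$ is Lipschitz and strongly monotone over $Q$, there is exactly one $\bar z\in Q\cap\operatorname{dom}\varphi$ such that

$$\langle F(\bar z),\zeta-\bar z\rangle+\varphi(\zeta)-\varphi(\bar z)\ge0,\qquad\forall\zeta\in Q.\tag{1}$$

**2.2. One Auxiliary Problem.** Let $H:E\to\mathbf R$ be convex and differentiable. Suppose that, over $Q$, $H'$ is strongly monotone with modulus $m$ and Lipschitz with constant $\ell$. The Bregman distance of $H$ is

$$\Delta_H(z,z')=H(z)-H(z')-\langle H'(z'),z-z'\rangle.$$

For $z,z',z''\in Q$, one has

$$\tfrac m2\|z-z'\|^2\le\Delta_H(z,z')\le\tfrac\ell2\|z-z'\|^2,\tag{2}$$

$$\Delta_H(z,z'')-\Delta_H(z',z'')\le\langle H'(z)-H'(z''),z-z'\rangle.\tag{3}$$

Indeed, (2) follows by integrating $H'$ along the segment from $z'$ to $z$, and (3) is the gradient inequality at $z$ for the convex function $\Delta_H(\cdot,z'')$.

Given $z\in Q$, $a\in E^*$, and $\tau>0$, consider the auxiliary problem

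$$\min_{\zeta\in Q}\ H(\zeta)+\langle\tau a-H'(z),\zeta\rangle+\tau\varphi(\zeta).\tag{4}$$

By the first-order optimality condition, $z^+\in Q$ solves (4) iff

$$\langle H'(z^+)-H'(z)+\tau a,\zeta-z^+\rangle+\tau\big(\varphi(\zeta)-\varphi(z^+)\big)\ge0,\qquad\forall\zeta\in Q.\tag{5}$$

By Theorem 2.1, $z^+$ exists and is unique. The next estimate is standard (compare Refs. 1, 3, and 13).

**Lemma 2.1.** If $\bar z$ solves (1) and $z^+$ solves (4), then

$$\Delta_H(\bar z,z^+)-\Delta_H(\bar z,z)\le\tau\langle a-F(\bar z),\bar z-z^+\rangle-\tfrac m2\|z^+-z\|^2.\tag{6}$$

**Proof.** By the definition of $\Delta_H$, the left-hand side equals

$$\langle H'(z)-H'(z^+),\bar z-z^+\rangle-\Delta_H(z^+,z).$$

Adding (5) at $\zeta=\bar z$ to $\tau$ times (1) at $\zeta=z^+$ shows that the first term is at most $\tau\langle a-F(\bar z),\bar z-z^+\rangle$. Apply (2) to the second term. $\square$

## 3. Convergence under Strong Nested Monotony

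**3.1. Problem and Notations.** Let $U^f$ and $V^f$ be closed convex subsets of real reflexive Banach spaces $U$ and $V$. Let $f$ and $g$ be proper convex l.s.c. functions on $U$ and $V$, finite somewhere on $U^f$ and $V^f$, respectively. Let $A$ and $B$ map $U^f\times V^f$ into $U^*$ and $V^*$. The problem is to find $(u,v)\in U^f\times V^f$ such that

$$\langle A(u,v),u'-u\rangle+f(u')-f(u)\ge0,\qquad\forall u'\in U^f,\tag{7}$$

$$\langle B(u,v),v'-v\rangle+g(v')-g(v)\ge0,\qquad\forall v'\in V^f.\tag{8}$$

**3.2. Algorithm.** Choose convex differentiable functions $K:U\to\mathbf R$ and $L:V\to\mathbf R$, positive steplengths $\epsilon$ and $\rho$, and $(u^0,v^0)\in U^f\times V^f$. The iterates $u^{k+1}$ and $v^{k+1}$ solve the two independent subproblems

$$\min_{u\in U^f}\ K(u)+\langle\epsilon A(u^k,v^k)-K'(u^k),u\rangle+\epsilon f(u),\tag{9}$$

$$\min_{v\in V^f}\ L(v)+\langle\rho B(u^k,v^k)-L'(v^k),v\rangle+\rho g(v).\tag{10}$$

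**3.3. Assumptions and Main Theorem.** The following are assumptions (17)–(26) of Ref. 1, with the same names for the constants, all of which are positive.

(A1) For all $u,u'\in U^f$ and $v,v'\in V^f$,

$$\|A(u,v)-A(u',v')\|\le X\|u-u'\|+Y\|v-v'\|,$$

$$\|B(u,v)-B(u',v')\|\le Z\|u-u'\|+T\|v-v'\|.$$

(A2) Over $U^f$ and $V^f$, respectively, $K'$ and $L'$ are strongly monotone with moduli $c$ and $d$, and Lipschitz with constants $C$ and $D$.

(A3) For each $u\in U^f$, $B(u,\cdot)$ is strongly monotone over $V^f$ with modulus $t$.

By Theorem 2.1, for each $u\in U^f$, inequality (8) then has a unique solution $v=w(u)$.

(A4) The operator $\Omega(u)=A(u,w(u))$ is strongly monotone over $U^f$ with modulus $r$.

Together, (A3) and (A4) define strong nested monotony. We first reprove Lemma 5.1 of Ref. 1, with a simpler value of $R$.

**Lemma 3.1.** Under (A1) and (A3), $w$ and $\Omega$ are Lipschitz, with respective constants

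$$S=Z/t,\qquad R=X+YS.\tag{11}$$

**Proof.** Let $v=w(u)$ and $v'=w(u')$. Test the inequality (8) defining each of them at the other, and add. This gives $\langle B(u,v)-B(u',v'),v-v'\rangle\le0$. Hence,

$$
\begin{aligned}
t\|v-v'\|^2&\le\langle B(u',v)-B(u',v'),v-v'\rangle\\
&\le\langle B(u',v)-B(u,v),v-v'\rangle\le Z\|u-u'\|\,\|v-v'\|.
\end{aligned}
$$

This proves the claim for $w$. The claim for $\Omega$ follows from (A1). $\square$

**Remark 3.1.** A pair $(u,v)$ solves (7)–(8) iff $v=w(u)$ and $u$ solves (1) with $(F,\varphi,Q)=(\Omega,f,U^f)$. By (A4), Lemma 3.1, and Theorem 2.1, there is exactly one such pair. We denote it by $(u^*,v^*)$.

**Theorem 3.1.** Assume (A1)–(A4), and let

$$0<\rho<2dt/T^2,\qquad0<\epsilon<h(\rho)=2cr/M^2,\tag{12}$$

where

$$\delta=\rho t-\rho^2T^2/(2d)>0,\qquad M=R+YDS/\delta.\tag{13}$$

Then, for every $(u^0,v^0)\in U^f\times V^f$, the sequence given by (9)–(10) is well defined and converges in norm to $(u^*,v^*)$.

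**Proof.** Both subproblems are of the form (4), so the sequence is well defined. Put $w^k=w(u^k)$ and

$$x_k=\|u^{k+1}-u^*\|,\qquad y_k=\|v^k-w^k\|,\qquad s_k=\|u^{k+1}-u^k\|.$$

Write $|x|_n=(x_0^2+\dots+x_n^2)^{1/2}$, and likewise for $y$ and $s$.

*(i) The subproblem in $v$.* Apply Lemma 2.1 to (10), with $F=B(u^k,\cdot)$ and $\bar z=w^k$. With $\sigma_k=\|v^{k+1}-v^k\|$, (A3) and (A1) give

$$
\begin{aligned}
&\Delta_L(w^k,v^{k+1})-\Delta_L(w^k,v^k)\\
&\quad\le\rho\langle B(u^k,v^k)-B(u^k,w^k),(w^k-v^k)+(v^k-v^{k+1})\rangle-\tfrac d2\sigma_k^2\\
&\quad\le-\rho t\,y_k^2+\rho T\,y_k\sigma_k-\tfrac d2\sigma_k^2\ \le\ -\delta y_k^2.
\end{aligned}\tag{14}
$$

The last step is maximization over $\sigma_k$. Next, by (3), (A2), and Lemma 3.1,

$$
\begin{aligned}
&\Delta_L(w^{k+1},v^{k+1})-\Delta_L(w^k,v^{k+1})\\
&\quad\le\langle L'(w^{k+1})-L'(v^{k+1}),w^{k+1}-w^k\rangle\ \le\ DS\,y_{k+1}s_k.
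\end{aligned}\tag{15}
$$

Add (14) for $0\le k\le n$ and (15) for $0\le k<n$. The left-hand sides telescope to $\Delta_L(w^n,v^{n+1})-\Delta_L(w^0,v^0)$. Since $\Delta_L\ge0$, the Schwarz inequality gives

$$\delta|y|_n^2\le DS\,|y|_n|s|_n+\Delta_L(w^0,v^0).$$

With $b=[\Delta_L(w^0,v^0)/\delta]^{1/2}$, this reads $|y|_n\big(|y|_n-(DS/\delta)|s|_n\big)\le b^2$. The smaller of the two factors cannot exceed $b$, so

$$|y|_n\le(DS/\delta)|s|_n+b.\tag{16}$$

*(ii) The subproblem in $u$.* Since $\Omega(u^k)=A(u^k,w^k)$, (A1) and Lemma 3.1 give

$$\|A(u^k,v^k)-\Omega(u^{k+1})\|\le Yy_k+Rs_k.\tag{17}$$

Apply Lemma 2.1 to (9), with $F=\Omega$ and $\bar z=u^*$. Adding and subtracting $\Omega(u^{k+1})$, and using (17) and (A4), we obtain

$$
\begin{aligned}
\Delta_K(u^*,u^{k+1})-\Delta_K(u^*,u^k)
&\le\epsilon\langle A(u^k,v^k)-\Omega(u^*),u^*-u^{k+1}\rangle-\tfrac c2s_k^2\\
&\le\epsilon(Yy_k+Rs_k)x_k-\epsilon r\,x_k^2-\tfrac c2s_k^2.
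\end{aligned}
$$

Sum for $0\le k\le n$. Since $\Delta_K\ge0$, the Schwarz inequality gives

$$\tfrac c2|s|_n^2+\epsilon r|x|_n^2\le\epsilon\big(Y|y|_n+R|s|_n\big)|x|_n+\Delta_K(u^*,u^0).\tag{18}$$

*(iii) Conclusion.* Substituting (16) into (18) yields

$$\tfrac c2|s|_n^2-\epsilon M\,|s|_n|x|_n+\epsilon r|x|_n^2\le\epsilon Yb\,|x|_n+\Delta_K(u^*,u^0).\tag{19}$$

The quadratic form on the left is positive definite, because its discriminant $\epsilon^2M^2-2cr\epsilon$ is negative by (12). The right-hand side is affine in $|x|_n$, with coefficients independent of $n$. Hence, $|s|_n$ and $|x|_n$ are bounded in $n$, and so is $|y|_n$ by (16). In particular, $x_k\to0$ and $y_k\to0$. Thus, $u^k\to u^*$ and

$$\|v^k-v^*\|\le y_k+S\|u^k-u^*\|\to0.\qquad\square$$

## 4. Steplengths, Sequential Scheme, and Rate of Convergence

The statement of Theorem 5.1 in Ref. 1 has the same bound on $\rho$ as (12), and it bounds $\epsilon$ by an unspecified positive function of $\rho$. It is therefore contained in Theorem 3.1. The particular function constructed in the proof there [Ref. 1, Eqs. (39)–(40)] is

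$$h_0(\rho)=\frac{2cr\,q^2}{(R_0q+Y)^2+4rYq},\qquad R_0=\big[(X^2+Y^2)(1+S^2)\big]^{1/2},$$

where $q$ is the positive root of

$$DS^2(D+d)q^2+2DS(d+\rho T)q=\rho(2dt-\rho T^2).\tag{20}$$

Our bound improves on it.

**Proposition 4.1.** If $0<\rho<2dt/T^2$, then $h_0(\rho)<h(\rho)$.

**Proof.** The right-hand side of (20) is $2d\delta$, and its left-hand side exceeds $2DSdq$. Hence, $1/q>DS/\delta$. Also, $R_0\ge R$ by the Schwarz inequality. Therefore,

$$h_0(\rho)<2cr/(R_0+Y/q)^2<2cr/M^2.\qquad\square$$

In the sequential scheme, (10) is solved first, and $A(u^k,v^{k+1})$ replaces $A(u^k,v^k)$ in (9). Its convergence is anticipated without proof in Section 5.2 of Ref. 1.

**Corollary 4.1.** Under (A1)–(A4) and (12), the conclusion of Theorem 3.1 also holds for the sequential scheme.

**Proof.** Let $\hat y_k=\|v^{k+1}-w^k\|$. Adding and subtracting $B(u^k,v^{k+1})$ gives

$$\langle B(u^k,v^k)-B(u^k,w^k),w^k-v^{k+1}\rangle\le T\sigma_k\hat y_k-t\hat y_k^2.$$

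Hence, the left-hand side of (14) is also at most $-\delta\hat y_k^2$. Redefine $y_k$ as the larger of $\|v^k-w^k\|$ and $\hat y_k$. The final bounds in (14) and (15) remain valid, and (17) now holds for $A(u^k,v^{k+1})$. The rest of the proof is unchanged. $\square$

A rate follows from the restart argument familiar from Datko's stability theorem (Ref. 14).

**Corollary 4.2.** Assume (A1)–(A4) and (12), and let $\eta_k=\|u^k-u^*\|^2+\|v^k-v^*\|^2$. For either scheme, there is $\Gamma>1$, independent of the starting point, such that

$$\eta_k\le\Gamma(1-1/\Gamma)^k\eta_0,\qquad\forall k\ge0.$$

**Proof.** Let $\lambda>0$ be the least eigenvalue of the form in (19). That inequality implies

$$|s|_n^2+|x|_n^2\le(\epsilon Yb/\lambda)^2+2\Delta_K(u^*,u^0)/\lambda.$$

By (2) and Lemma 3.1, $b^2$ and $\Delta_K(u^*,u^0)$ are bounded by fixed multiples of $\eta_0$. Using (16) and $\eta_{k+1}\le x_k^2+(y_{k+1}+Sx_k)^2$, we obtain $\sum_{k\ge0}\eta_k\le\Gamma\eta_0$, with $\Gamma>1$ independent of the starting point.

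Apply this bound to the algorithm started at $(u^k,v^k)$. The tails $\Sigma_k=\sum_{j\ge k}\eta_j$ satisfy $\Sigma_k\le\Gamma\eta_k=\Gamma(\Sigma_k-\Sigma_{k+1})$, that is, $\Sigma_{k+1}\le(1-1/\Gamma)\Sigma_k$. Since $\eta_k\le\Sigma_k$ and $\Sigma_0\le\Gamma\eta_0$, the result follows. $\square$

## 5. Final Comments and Conclusions

The two Bregman distances used above are the two terms of the Lyapunov function of Ref. 1. The saving comes from summing each of them separately, which removes the need for a combination that decreases at every iteration.

Summation also lets us measure errors at whichever iterate is convenient, since a shift of index costs nothing in a sum. We have used this freedom twice. In (15), the motion of $w^k$ is handled by convexity alone, much as a moving comparison point is handled in online mirror descent (see, for example, Ref. 15). This leaves a single product and keeps $\sigma_k$ confined to (14), where it is eliminated at once. In step (ii), strong monotony is applied at $u^{k+1}$, so that no product $y_ks_k$ arises.

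One might hope to replace (16) and (18) by a step-by-step contraction argument, based on a bound of $s_k$ by a fixed multiple of $\epsilon$ times the current error. Such a bound is available for unconstrained equations, but it fails in the present setting.

**Example 5.1.** Take $U^f=V^f=\mathbf R$ and

$$A(u,v)=u,\quad B(u,v)=v,\quad f(u)=|u|,\quad g=0,\quad K(u)=u^2/2,\quad L(v)=v^2/2.$$

The solution is $(0,0)$. If $v^k=0$ and $0<u^k\le\epsilon\le1$, then (9) gives $u^{k+1}=0$. The step $s_k$ equals the whole current error, however small $\epsilon$ is.

Finally, both conditions in (12) have the form of the steplength condition of Ref. 3 for a single strongly monotone operator. The first is that condition for $B(u,\cdot)$. The second is that condition for $\Omega$, with the Lipschitz constant $R$ increased by $YDS/\delta$ to account for the use of $v^k$ in place of $w(u^k)$. This increase is smallest at $\rho=dt/T^2$, the midpoint of the admissible interval. We do not claim that $h$ is the best possible bound, and, like Theorem 5.1 of Ref. 1, our results concern a product of two spaces.

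## References

1. COHEN, G., and CHAPLAIS, F., *Nested Monotony for Variational Inequalities over Product of Spaces and Convergence of Iterative Algorithms*, Journal of Optimization Theory and Applications, Vol. 59, No. 3, pp. 369–390, 1988.
2. COHEN, G., *Auxiliary Problem Principle and Decomposition of Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 32, No. 3, pp. 277–305, 1980.
3. COHEN, G., *Auxiliary Problem Principle Extended to Variational Inequalities*, Journal of Optimization Theory and Applications, Vol. 59, No. 2, pp. 325–333, 1988.
4. SHEN, H., and CHEN, T., *A Single-Timescale Analysis for Stochastic Approximation with Multiple Coupled Sequences*, arXiv:2206.10414, 2022.
5. HUANG, Y., WU, Z., MA, S., and LING, Q., *Single-Timescale Multi-Sequence Stochastic Approximation without Fixed Point Smoothness: Theories and Applications*, arXiv:2410.13743, 2024.
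6. ZENG, S., and DOAN, T. T., *Accelerated Multi-Time-Scale Stochastic Approximation: Optimal Complexity and Applications in Reinforcement Learning and Multi-Agent Games*, arXiv:2409.07767, 2024.
7. CARNEVALE, G., BASTIANELLO, N., SCHENATO, L., NOTARSTEFANO, G., and CARLI, R., *Timescale Separation through the Lens of Operator Theory*, arXiv:2608.02443, 2026.
8. DIZON, N., and VALKONEN, T., *Differential Estimates for Fast First-Order Multilevel Nonconvex Optimisation*, arXiv:2412.01481, 2024.
9. HADIJI, H., SACHS, S., and GUZMÁN, C., *Tracking Solutions of Time-Varying Variational Inequalities*, arXiv:2406.14059, 2024.
10. ZAMES, G., *On the Input-Output Stability of Time-Varying Nonlinear Feedback Systems, Part I*, IEEE Transactions on Automatic Control, Vol. AC-11, No. 2, pp. 228–238, 1966.
11. EKELAND, I., and TEMAM, R., *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, The Netherlands, 1976.
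12. LIONS, J. L., *Quelques Méthodes de Résolution des Problèmes aux Limites Non Linéaires*, Dunod, Paris, France, 1969.
13. CHEN, G., and TEBOULLE, M., *Convergence Analysis of a Proximal-Like Minimization Algorithm Using Bregman Functions*, SIAM Journal on Optimization, Vol. 3, No. 3, pp. 538–543, 1993.
14. DATKO, R., *Extending a Theorem of A. M. Liapunov to Hilbert Space*, Journal of Mathematical Analysis and Applications, Vol. 32, No. 3, pp. 610–616, 1970.
15. HALL, E. C., and WILLETT, R. M., *Online Convex Optimization in Dynamic Environments*, IEEE Journal of Selected Topics in Signal Processing, Vol. 9, No. 4, pp. 647–662, 2015.
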